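\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{An exact Gumbel law for squared extremes of\\ normal samples under random centering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}
Let $M_n$ be the maximum of $n$ independent standard normal variables. With Hall's norming constants, the Gumbel approximation of $|M_n|^t$ has error of order $1/\log n$ for $t\ne2$ and $1/(\log n)^2$ for $t=2$. We show that for $t=2$ the error can be removed entirely if the centering is allowed to be random. For every $n$ there is a random variable $D_n$, independent of the sample, such that $(M_n^2-D_n)/2$ has exactly the Gumbel law. The difference between $D_n$ and Hall's centering constant tends to zero in probability, with Landau fluctuations of order $1/\log n$. Among deterministic scales, $2$ is the smallest for which this is possible. For any other fixed power $t>0$ and all large $n$, no deterministic scale and independent centering give the Gumbel law exactly.

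{\bf Keywords.} Convergence rate; powered extremes; random centering; infinite divisibility; orthant probability.

{\bf MSC:} Primary 60G70; 60E07; secondary 62E15; 62E20
\end{quote}

\section{Introduction}

Let $X_1,X_2,\ldots$ be independent standard normal variables, with distribution function $\Phi$ and density $\phi$. Write $M_n=\max(X_1,\ldots,X_n)$ and $\Lambda(x)=\exp(-e^{-x})$. After linear normalization $M_n$ converges in law to $\Lambda$, and Hall (1979) proved that no norming constants give a uniform error of smaller order than $1/\log n$. Squaring helps. Define $b_n>0$ by
\begin{equation}\label{bn}
2\pi b_n^2e^{b_n^2}=n^2,
\end{equation}
so that $b_n^2\sim2\log n$, and put
\begin{equation}\label{cd}
(c_n,d_n)=
\begin{cases}
(tb_n^{t-2},\ b_n^t), & 0<t\ne2,\\
(2-2b_n^{-2},\ b_n^2-2b_n^{-2}), & t=2.
\end{cases}
\end{equation}
Hall (1980) showed that $\PP(|M_n|^t\le c_nx+d_n)-\Lambda(x)$ is of order $b_n^{-2}$ for $t\neq2$ and of order $b_n^{-4}$ for $t=2$. Zhou and Ling (2016) obtained the next term, together with the corresponding expansion of the density. Li and Peng (2016) treated moments.

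Several other ways of reducing the error are known. Cohen (1982) reached the order $(\log n)^{-2}$ with a penultimate extreme value law. Wadsworth et al.\ (2010) considered Box--Cox transformations whose index depends on $n$. Zhu and Xiao (2023) reached $(\log n)^{-3}$ by a monotone transformation of the squared maximum, and Zarfaty et al.\ (2021) combined a change of variables with higher-order corrections. Piterbarg and Scherbakova (2020) obtained the error $O(1/n)$ by replacing $\Lambda$ with accompanying laws built from the parent tail. Of course $-\log(-n\log\Phi(M_n))$ has law $\Lambda$ exactly, but this statistic is no longer a powered extreme.

Here we keep both the statistic $|M_n|^t$ and the target $\Lambda$, and ask how far the approximation can be improved by the choice of norming. We allow the centering to be a random variable that is independent of the sample, while the scale remains deterministic. Such a centering can only convolve the law of $|M_n|^t$ with another law, so it is not clear that it helps at all.

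For $t=2$ it turns out that an asymptotically negligible randomization removes the whole error, at every sample size. For every other power this is impossible when $n$ is large. Thus the special role of $t=2$, which appears in the expansions as the vanishing of one coefficient, has an exact counterpart. Along the way we show that $M_n^2$ is infinitely divisible. We have not found these statements in the literature.

The construction uses two known tools. One is the differential recursion for orthant probabilities of equicorrelated normal vectors, which goes back to Schl\"afli; see Plackett (1954), Ruben (1954) and Kabluchko and Zaporozhets (2020). The other is a closure property of generalized gamma convolutions, whose theory is developed in Bondesson (1992). We connect the two by a change of variable that sends the degenerate correlation to infinity.

Section \ref{sec2} states the results and Section \ref{sec3} contains the proofs.

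\section{Main Results}\label{sec2}

Throughout, $W$ has distribution function $\Lambda$ and $E_1,E_2,\ldots$ are independent standard exponential variables. The probability space is enlarged whenever an independent variable is needed.

\begin{theorem}\label{thm1}
For every $n\ge1$ the following statements hold.

(1) The variable $M_n^2$ is infinitely divisible.

(2) There is a random variable $T_n\ge0$, independent of the sample, such that $M_n^2/2+T_n$ has the law of $\max(E_1,\ldots,E_n)$.

(3) There is a random variable $D_n$, independent of the sample and unique in law, such that
\begin{equation}\label{exact}
\PP\left(M_n^2\le2x+D_n\right)=\Lambda(x),\qquad x\in\RR.
\end{equation}
The same statements hold with $M_n$ replaced by $M_n^*=\max(|X_1|,\ldots,|X_n|)$.
\end{theorem}

\begin{remark}
(1) Under the norming \eqref{exact}, no correction term remains in the distribution function or in the density.

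(2) Theorem \ref{thm1} also gives inequalities that involve no randomization. By Jensen's inequality, $\EE f\big((M_n^2-\EE M_n^2)/2\big)\le\EE f(W-\EE W)$ for every convex $f$ and every $n$. Moreover,
\[
\operatorname{Var}(M_n^2)\le4\sum_{k=1}^nk^{-2}<\frac{2\pi^2}3 .
\]
The constant $2\pi^2/3$ cannot be lowered, since $M_n^2-b_n^2$ converges in law to $2W$.
\end{remark}

The next result shows that $D_n$ is a small perturbation of Hall's constant. Let $S$ have the Landau law, that is, the totally skewed $1$-stable law with $\EE e^{-\lambda S}=\lambda^\lambda$ for $\lambda>0$.

\begin{theorem}\label{thm2}
Let $D_n$ satisfy \eqref{exact} and let $d_n=b_n^2-2b_n^{-2}$. Then, as $n\to\infty$,
\[
\frac{b_n^2}2\,(d_n-D_n)+\log b_n^2\ \stackrel{d}{\longrightarrow}\ S.
\]
In particular $D_n-d_n=O_{\PP}(\log\log n/\log n)$.
\end{theorem}

We now show that neither the power nor the scale in \eqref{exact} can be chosen freely. Call a pair $(t,c)$ of positive numbers \emph{exact at $n$} if $(|M_n|^t-D)/c$ has law $\Lambda$ for some $D$ independent of the sample.

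\begin{theorem}\label{thm3}
(1) For every $n\ge1$, the pair $(2,c)$ is exact at $n$ if and only if $c\ge2$.

(2) If $t>2$, no pair $(t,c)$ is exact at any $n$.

(3) If $0<t<2$, there is an integer $n_0(t)$ such that no pair $(t,c)$ is exact at any $n\ge n_0(t)$.
\end{theorem}

For scales equivalent to Hall's, the failure at $t\ne2$ can be quantified.

\begin{theorem}\label{thm4}
Fix $0<t\ne2$. Let $C_n$ be positive constants with $C_n/c_n\to1$, where $c_n$ is given by \eqref{cd}. Let $\widetilde D_n$ be any random variables independent of the sample. Then, for every $\varepsilon>0$ and all large $n$,
\[
\sup_{x\in\RR}\left|\PP\big(|M_n|^t\le C_nx+\widetilde D_n\big)-\Lambda(x)\right|\ge
\begin{cases}
n^{-\varepsilon}, & t>2,\\
\exp(-n^{\varepsilon}), & t<2.
\end{cases}
\]
\end{theorem}

\begin{remark}
(1) Hall's scale $2-2b_n^{-2}$ lies just below the threshold in Theorem \ref{thm3}(1). For an exact pair $(2,c)$ we have $\operatorname{Var}(D)=c^2\pi^2/6-\operatorname{Var}(M_n^2)$, so \eqref{exact} uses the centering of least variance.

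(2) The scale in Theorem \ref{thm3}(3) may be arbitrarily large. The obstruction is a complex zero of the Laplace transform of $|M_n|^t$, which no rescaling removes.

(3) We do not determine the smallest attainable error for $t\ne2$, and we do not claim that Theorem \ref{thm4} is sharp.
\end{remark}

\section{Proofs}\label{sec3}

We begin with three lemmas. The first two yield the construction, and the third is the obstruction for $t<2$. Below, $Z$ is a standard normal variable independent of the sample, and complex powers and logarithms are principal.

For $p\ge0$, let $\cT_p$ be the class of functions
\[
f(z)=C\exp\left(-\int\log(z+\lambda)\,U(d\lambda)\right),\qquad z>0,
\]
where $C>0$ and $U$ is a positive measure of mass $p$ with compact support in $[0,\infty)$. The product of a member of $\cT_p$ and a member of $\cT_{p'}$ lies in $\cT_{p+p'}$. Each class is preserved by the substitutions $z\mapsto\alpha z+\beta$ with $\alpha>0$, $\beta\ge0$. The following lemma is a form of a known closure property of generalized gamma convolutions (see Bondesson (1992)). We include a direct proof.

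\begin{lemma}\label{lem1}
Let $f\in\cT_p$ with $p>1$, and let $F(z)=\int_z^\infty f(u)\,du$. There is a positive measure $V$ of mass $p-1$, with compact support in $[0,\infty)$, such that
\begin{equation}\label{stieltjes}
-\frac{F'(z)}{F(z)}=\int\frac{V(d\lambda)}{z+\lambda},\qquad z>0.
\end{equation}
In particular $F\in\cT_{p-1}$.
\end{lemma}

\noindent{\bf Proof.}
We may take $f=e^{-\psi}$, where $\psi(z)=\int\log(z+\lambda)\,U(d\lambda)$ and $U$ is carried by $[0,a]$. Both $f$ and $F$ extend analytically to $\mathbb C\setminus(-\infty,0]$, with $F'=-f$. For $|z|>a$ there are convergent expansions
\[
f(z)=z^{-p}\Big(1+\sum_{j\ge1}\alpha_jz^{-j}\Big),\qquad
F(z)=z^{1-p}\Big(\frac1{p-1}+\sum_{j\ge1}\frac{\alpha_jz^{-j}}{p-1+j}\Big).
\]
Hence $F(z)\to0$ as $|z|\to\infty$. Also $f/F$ extends analytically to a neighborhood of infinity, where it equals $(p-1)/z+O(|z|^{-2})$.

Fix $z$ with $\Im z>0$. The function $\psi'(w)=\int(w+\lambda)^{-1}U(d\lambda)$ has negative imaginary part for $\Im w>0$, and $w\psi'(w)\to p$ as $|w|\to\infty$. So on the half-plane $\Im w\ge\Im z$ the function $1/\psi'$ has positive imaginary part and is $O(1+|w|)$. The solution of
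\[
w'(\tau)=1/\psi'(w(\tau)),\qquad w(0)=z,
\]
therefore stays in this half-plane and exists for all $\tau\ge0$. It satisfies $\psi(w(\tau))=\psi(z)+\tau$, which forces $|w(\tau)|\to\infty$. Consequently
\[
F(z)=\int_0^\infty f(w(\tau))w'(\tau)\,d\tau=f(z)\int_0^\infty\frac{e^{-\tau}}{\psi'(w(\tau))}\,d\tau .
\]
It follows that $\Im(F(z)/f(z))>0$.

Thus $f/F$ is analytic outside a compact interval of $(-\infty,0]$, is real on the rest of the real axis, and has negative imaginary part in the upper half-plane. Its Nevanlinna representation, together with its expansion at infinity, gives \eqref{stieltjes}. Integrating \eqref{stieltjes} shows that $F\in\cT_{p-1}$. \qed

\medskip
For $m\ge0$ and $s>0$ put
\[
h_m(s)=\EE\,\Phi(Z/\sqrt s)^m,\qquad q_m(s)=-h_m'(s)/h_m(s).
\]
In particular $h_0=1$, $h_1=1/2$ and $q_0=q_1=0$.

\begin{lemma}\label{lem2}
For every $m\ge2$,
\begin{equation}\label{hrec}
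-h_m'(s)=\frac{m(m-1)}{4\pi}\,\frac{h_{m-2}(s+2)}{\sqrt s\,(s+1)\sqrt{s+2}},\qquad s>0,
\end{equation}
and $q_m$ is completely monotone on $(0,\infty)$.
\end{lemma}

\noindent{\bf Proof.}
For $m\ge1$ and $r>-1/m$, let $g_m(r)=\PP(\eta_1\le0,\ldots,\eta_m\le0)$, where $\eta$ is centered normal with covariances $\delta_{ij}+r$. Put $g_0=1$. For $r>0$ we may take $\eta_i=X_i-\sqrt rZ$, so $h_m(s)=g_m(1/s)$.

By Plackett (1954), the derivative of a centered nondegenerate normal orthant probability with respect to the correlation $\rho_{ij}$ is
\[
\frac1{2\pi\sqrt{1-\rho_{ij}^2}}\ \PP\big(\eta_k\le0\text{ for all }k\ne i,j\ \big|\ \eta_i=\eta_j=0\big).
\]
Here all correlations equal $r/(1+r)$, and the conditional covariances are $\delta_{kl}+r/(1+2r)$. Summing over pairs gives the classical recursion
\begin{equation}\label{grec}
g_m'(r)=\frac{m(m-1)}{4\pi(1+r)\sqrt{1+2r}}\ g_{m-2}\Big(\frac r{1+2r}\Big),\qquad r>-\frac1m,\quad m\ge2.
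\end{equation}
Setting $r=1/s$ proves \eqref{hrec}.

Since $h_m(\infty)=2^{-m}\neq0$, the function $h_m$ is not a tail integral, and Lemma \ref{lem1} does not apply to it directly. We use negative values of $r$ as well. For $m\ge1$ define
\[
A_m(z)=g_m\Big(\frac{1-z}{mz}\Big),\qquad z>0,
\]
and put $A_0=1$. Let $\bar X$ be the mean of $X_1,\ldots,X_m$. The variables $X_i-\bar X-Z/\sqrt{mz}$ have covariances $\delta_{ij}+(1-z)/(mz)$. Hence, for $m\ge2$,
\begin{equation}\label{vanish}
A_m(z)=\PP\big(M_m-\bar X\le Z/\sqrt{mz}\big)\longrightarrow0,\qquad z\to\infty.
\end{equation}
With $r=(1-z)/(mz)$ we have $dr/dz=-1/(mz^2)$ and
\[
1+r=\frac{1+(m-1)z}{mz},\qquad 1+2r=\frac{2+(m-2)z}{mz},\qquad\frac r{1+2r}=\frac{1-z}{2+(m-2)z}.
\]
For $m\ge3$ the last quantity equals $(1-z')/((m-2)z')$, where $z'=(2+(m-2)z)/m$. So for all $m\ge2$, \eqref{grec} becomes
\begin{equation}\label{Arec}
-A_m'(z)=\frac{m^{3/2}(m-1)}{4\pi}\ \frac{A_{m-2}\big((2+(m-2)z)/m\big)}{\sqrt z\,\big(1+(m-1)z\big)\sqrt{2+(m-2)z}}.
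\end{equation}

We claim that $A_m\in\cT_{(m-1)/2}$ for all $m\ge1$. This is clear for $A_1=1/2$. For $m=2$ the right side of \eqref{Arec} belongs to $\cT_{3/2}$. For $m\ge3$ it belongs, by induction, to $\cT_{2+(m-3)/2}$. In both cases $-A_m'\in\cT_{(m+1)/2}$, and the claim follows from \eqref{vanish} and Lemma \ref{lem1}.

The same lemma gives $-A_m'(z)/A_m(z)=\int(z+\lambda)^{-1}V_m(d\lambda)$ with a finite positive measure $V_m$ on $[0,\infty)$. Since $h_m(s)=A_m\big(s/(s+m)\big)$, we obtain
\[
q_m(s)=\int\frac{m\,V_m(d\lambda)}{(s+m)\big((1+\lambda)s+m\lambda\big)}.
\]
The integrand is a product of completely monotone functions of $s$, so $q_m$ is completely monotone. \qed

\begin{lemma}\label{lem3}
Let $0<t<2$. For all large $n$, the function $\ell_n(s)=\EE\exp(-s|M_n|^t)$ has a zero with $\Re s>0$.
\end{lemma}

\noindent{\bf Proof.}
Put $\kappa=\sqrt{2/\pi}$. Concavity of $\log\Phi$ gives
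\begin{equation}\label{concave}
2\Phi(x)\le e^{\kappa x},\qquad x\in\RR.
\end{equation}

\underline{(1) The case $0<t\le1$.}
Suppose that $\ell_n$ has no such zero for infinitely many $n$. For these $n$, the branch of $\ell_n(n\sigma)^{1/n}$ that is positive for $\sigma>0$ is analytic and bounded by $1$ on $\Re\sigma>0$. By Montel's theorem a subsequence converges to an analytic function $\ell$. For real $\sigma>0$,
\[
\ell_n(n\sigma)=n\int_\RR\big(\Phi(x)e^{-\sigma|x|^t}\big)^{n-1}e^{-\sigma|x|^t}\phi(x)\,dx,
\]
and therefore $\ell(\sigma)=\sup_x\Phi(x)e^{-\sigma|x|^t}$. We have $2\Phi(x)\le e^{|x|^t}$ for all $x$: for $0\le x\le1$ this follows from \eqref{concave}, and otherwise it is trivial. Thus $\ell=1/2$ on $[1,\infty)$, so $\ell$ is constant. But $\ell(\sigma)\to1$ as $\sigma\downarrow0$, a contradiction.

\underline{(2) The case $1<t<2$.}
Let $N=\kappa(n-1)$. Substituting $x=y/N$ shows that $\ell_n(N^tw)$ is a positive constant, depending on $n$, times
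\[
\int_\RR e^{-y^2/(2N^2)}\big(2\Phi(y/N)\big)^{n-1}e^{-w|y|^t}\,dy .
\]
By \eqref{concave} and dominated convergence, this integral converges locally uniformly on $\Re w>0$ to
\[
\int_\RR e^{y-w|y|^t}dy=w^{-1/t}\,\Psi(w^{-1/t}),\qquad\text{where}\quad\Psi(z)=\int_\RR e^{zy-|y|^t}dy.
\]
The function $\Psi$ is entire of finite order, even, and positive on the real axis. By Hurwitz's theorem it suffices to show that $\Psi$ has a zero in the sector $|\arg z|<\pi/(2t)$.

Let $J(\zeta)=\int_0^\infty e^{-\zeta y-y^t}dy$ and $\theta=\pi-\pi/(2t)$. As $t<2$, we can choose $\alpha$ with $\theta-\pi/2<\alpha<\pi/(2t)$. For $|\arg\zeta|\le\theta$, rotate the path of integration to the ray $\arg y=-(\alpha/\theta)\arg\zeta$. This is allowed because $t>1$ and $t\alpha<\pi/2$. On the new ray $|\arg(\zeta y)|\le\theta-\alpha<\pi/2$ and $|e^{-y^t}-1+y^t|\le|y|^{2t}$. Hence
\[
J(\zeta)=\zeta^{-1}-\Gamma(1+t)\zeta^{-1-t}+O(|\zeta|^{-1-2t})
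\]
uniformly for $|\arg\zeta|\le\theta$. Apply this to both terms of $\Psi(z)=J(z)+J(e^{-i\pi}z)$. We get
\begin{equation}\label{Psi}
\Psi(z)\sim\Gamma(1+t)\,(e^{i\pi t}-1)\,z^{-1-t},\qquad |z|\to\infty,\quad\frac\pi{2t}\le\arg z\le\frac\pi2,
\end{equation}
uniformly in this sector, and the coefficient is not zero.

Suppose that $\Psi$ has no zero with $|\arg z|<\pi/(2t)$. By \eqref{Psi} and the symmetries $z\mapsto-z$ and $z\mapsto\bar z$, it then has only finitely many zeros. Hadamard's theorem gives $\Psi=Pe^Q$ with polynomials $P$ and $Q$. By \eqref{Psi}, $\Re Q(z)=O(\log|z|)$ in a sector with nonempty interior, so $Q$ is constant. Then $\Psi$ is a nonzero polynomial, which contradicts \eqref{Psi}. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm1}.}
For $s\ge0$ let
\begin{equation}\label{Ln}
L_n(s)=\EE e^{-sM_n^2/2}=n\int_\RR e^{-sx^2/2}\Phi(x)^{n-1}\phi(x)\,dx=\frac{n\,h_{n-1}(s+1)}{\sqrt{s+1}}.
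\end{equation}

(1) By \eqref{Ln},
\[
-\frac{L_n'(s)}{L_n(s)}=\frac1{2(s+1)}+q_{n-1}(s+1).
\]
This is completely monotone by Lemma \ref{lem2}, so $M_n^2$ is infinitely divisible.

(2) The Laplace transform of $\max(E_1,\ldots,E_n)$ is $\prod_{k=1}^nk/(k+s)$. By Bernstein's theorem it suffices to prove that
\[
R_n(s)=\frac1{L_n(s)}\prod_{k=1}^n\frac k{k+s}
\]
is completely monotone, since $R_n$ is continuous on $[0,\infty)$ with $R_n(0)=1$.

By \eqref{Ln}, $L_1(s)=L_2(s)=(1+s)^{-1/2}$. Hence $R_1(s)=(1+s)^{-1/2}$ and $R_2(s)=2(1+s)^{-1/2}(2+s)^{-1}$, and both are completely monotone. For $n\ge3$, \eqref{hrec} and \eqref{Ln} give
\begin{align*}
L_n(s)\,q_{n-1}(s+1)&=-\frac{n\,h_{n-1}'(s+1)}{\sqrt{s+1}}\\
&=\frac{n(n-1)(n-2)}{4\pi}\,\frac{h_{n-3}(s+3)}{(s+1)(s+2)\sqrt{s+3}}\\
&=\frac{n(n-1)}{4\pi}\,\frac{L_{n-2}(s+2)}{(s+1)(s+2)}.
\end{align*}
Substituting this in the definition of $R_n$, we find
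\begin{equation}\label{Rrec}
R_n(s)=4\pi\,q_{n-1}(s+1)\,R_{n-2}(s+2).
\end{equation}
Lemma \ref{lem2} and induction show that $R_n$ is completely monotone. Let $T_n$ be independent of the sample with Laplace transform $R_n$.

(3) Let $\gamma_{n+1}$ have the gamma law with shape $n+1$ and unit scale, independently of the sample and of $T_n$. Set
\[
D_n=2\log\gamma_{n+1}-2T_n .
\]
For $s\ge0$,
\begin{equation}\label{product}
\EE e^{-s(M_n^2-D_n)/2}=\prod_{k=1}^n\frac k{k+s}\cdot\frac{\Gamma(n+1+s)}{n!}=\Gamma(1+s)=\EE e^{-sW}.
\end{equation}
This proves \eqref{exact}. The characteristic function $\Gamma(1-i\xi)$ of $W$ has no real zero. So neither has that of $M_n^2$, and \eqref{exact} determines the characteristic function of $D_n$.

It remains to treat $M_n^*$. Its transform $L_n^*$ satisfies \eqref{Ln} with $h_m$ replaced by $h_m^*(s)=\EE\big(2\Phi(|Z|/\sqrt s)-1\big)^m$. Differentiation under the integral gives, for $m\ge1$,
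\[
-(h_m^*)'(s)=\frac m{\pi\sqrt s}\int_0^\infty x\big(2\Phi(x)-1\big)^{m-1}e^{-(s+1)x^2/2}\,dx .
\]
For $m=1$ this equals $1/(\pi\sqrt s\,(s+1))$. For $m\ge2$, integration by parts gives \eqref{hrec} for $h^*$, with $\pi$ in place of $4\pi$. This time $h_m^*(\infty)=0$ for $m\ge1$. So Lemma \ref{lem1} and induction show directly that $h_m^*\in\cT_{m/2}$ and that $q_m^*=-(h_m^*)'/h_m^*$ is completely monotone. The corresponding ratios are $R_1^*(s)=(1+s)^{-1/2}$, $R_2^*(s)=\pi q_1^*(s+1)$ and, for $n\ge3$, $R_n^*(s)=\pi q_{n-1}^*(s+1)R_{n-2}^*(s+2)$. The rest of the argument is unchanged. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm2}.}
Fix $\lambda>0$, and write $b=b_n$ and $s=\lambda b^2$. Let $H=\phi/(1-\Phi)$. We use the standard facts that $H(x)>x$, that $0<H'<1$ (Sampford (1953)), and that $H(x)=x(1+x^{-2}+O(x^{-4}))$ as $x\to\infty$.

The variable $V=1-\Phi(M_n)$ has the beta$(1,n)$ law, and $e^{-M_n^2/2}=\sqrt{2\pi}\,VH(M_n)$. Let $\widehat V$ have the beta$(1+s,n)$ law and define $\widehat X$ by $1-\Phi(\widehat X)=\widehat V$. Then
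\[
L_n(s)=(2\pi)^{s/2}\,\frac{\Gamma(1+s)\,n!}{\Gamma(n+1+s)}\ \EE H(\widehat X)^s .
\]
Since $s^2/n\to0$, we have $n!/\Gamma(n+1+s)\sim n^{-s}$. By \eqref{bn}, $\sqrt{2\pi}\,b/n=e^{-b^2/2}$. Hence \eqref{product} yields
\begin{equation}\label{LD}
\EE e^{-s(b^2-D_n)/2}=\frac{e^{-sb^2/2}\,\Gamma(1+s)}{L_n(s)}=\frac{1+o(1)}{\EE\big(H(\widehat X)/b\big)^s}.
\end{equation}

Define $x_n$ by $1-\Phi(x_n)=s/n$. As $\phi(b)/b=1/n$, we have $x_n^2=b^2-2\log s+o(1)$. Therefore
\begin{equation}\label{center}
s\log\big(H(x_n)/b\big)=\lambda(1-\log s)+o(1).
\end{equation}

We next show that $K_n=(H(\widehat X)/H(x_n))^s$ has expectation tending to $1$. Let $\xi_n=\log(s/(n\widehat V))$. The beta moments give $\EE e^{k\xi_n}\to1$ for every fixed real $k$, and so $\xi_n\to0$ in probability. Regard $\log H(x)$ as a function of $-\log(1-\Phi(x))$. Its derivative is $H'/H^2$, which is positive everywhere and at most $4/b^2$ for $x\ge b/2$. For large $n$ it follows that
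\[
|\log K_n|\le4\lambda|\xi_n|\quad\text{on }\{\xi_n\ge-1\},\qquad K_n\le1\quad\text{on }\{\xi_n\le0\}.
\]
Thus $K_n\to1$ in probability and $\EE K_n^2\le1+\EE e^{8\lambda\xi_n}$ is bounded. Hence $\EE K_n\to1$.

Put $S_n=b^2(d_n-D_n)/2+\log b^2=b^2(b^2-D_n)/2-1+\log b^2$. By \eqref{LD} and \eqref{center},
\[
\log\EE e^{-\lambda S_n}=\lambda(\log s-1)+\lambda-\lambda\log b^2+o(1)=\lambda\log\lambda+o(1).
\]
Convergence of moment generating functions on an open interval to that of a probability law implies weak convergence, even if the interval does not contain $0$ (Mukherjea et al.\ (2006)). This proves the theorem. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm3}.}
The pair $(2,2)$ is exact by Theorem \ref{thm1}. For $c>2$ put $\alpha=2/c$, and let $S_\alpha$ be an independent positive stable variable with $\EE e^{-uS_\alpha}=e^{-u^\alpha}$. Then $\EE S_\alpha^{-\alpha s}=\Gamma(1+s)/\Gamma(1+\alpha s)$, so $\alpha W+\alpha\log S_\alpha$ has law $\Lambda$. Hence $(2,c)$ is exact, with $D=D_n-2\log S_\alpha$.

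Conversely, let $(t,c)$ be exact at $n$. By independence and Tonelli's theorem,
\begin{equation}\label{factor}
\EE e^{-s|M_n|^t/c}\ \EE e^{sD/c}=\Gamma(1+s),\qquad s>-1,
\end{equation}
and both factors are finite. If $t=2$ and $c<2$, taking $s=-c/2$ contradicts $\EE e^{M_n^2/2}=\infty$. If $t>2$, the first factor is infinite for every $s<0$. This proves (1) and (2).

Finally, \eqref{factor} extends analytically to $\Re s>0$, where $\Gamma(1+s)$ has no zero. So $\ell_n$ has no zero in this half-plane, whatever the value of $c$. Lemma \ref{lem3} now gives (3). \qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm4}.}
We may assume that $\varepsilon<1$. Denote the supremum by $\delta_n$, and suppose that the bound fails along a subsequence, to which we restrict $n$. Put
\[
Y_n=(|M_n|^t-d_n)/C_n,\qquad B_n=(d_n-\widetilde D_n)/C_n.
\]
Both $Y_n$ and $Y_n+B_n$ converge in law to $W$, the first by Hall (1980) and the second because $\delta_n\to0$. The two summands are independent and the characteristic function of $W$ has no zero. Hence $B_n\to0$ in probability, and $\PP(|B_n|\le1)\ge1/2$ for large $n$.

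For $\eta>-2/t$ put $\rho(\eta)=(1+t\eta/2)^{2/t}-1$. If $x=\eta\log n+O(1)$, then $Y_n\le x$ is the event $|M_n|\le u_n$, where $u_n^2\sim2(1+\rho(\eta))\log n$ by \eqref{cd}. Thus
\[
n\big(1-\Phi(u_n)\big)=n^{-\rho(\eta)+o(1)}.
\]

If $t>2$, strict concavity gives $0<\rho(\varepsilon)<\varepsilon$. Comparing upper tails at $\varepsilon\log n$, we obtain for large $n$
\[
\delta_n\ge\tfrac12\PP(Y_n>\varepsilon\log n+1)-n^{-\varepsilon}\ge n^{-\rho(\varepsilon)+o(1)}-n^{-\varepsilon}\ge n^{-\varepsilon}.
\]

If $t<2$, strict convexity gives $0<\beta<\varepsilon$ for $\beta=-\rho(-\varepsilon)$. Also $\PP(|M_n|\le u_n)\ge\Phi(u_n)^n-2^{-n}$. Comparing lower tails at $-\varepsilon\log n$, we obtain for large $n$
\[
\delta_n\ge\tfrac12\PP(Y_n\le-\varepsilon\log n-1)-\exp(-n^\varepsilon)=\exp\big(-n^{\beta+o(1)}\big)\ge\exp(-n^\varepsilon).
\]
In both cases this contradicts the choice of the subsequence. \qed

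\end{document}
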